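\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm,enumerate,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\textbf{A Neyman--Pearson lemma for marginal models and exact tests for clustered survival data with a cure fraction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal models leave the dependence within a cluster unspecified. They have no likelihood, and inference from estimating equations is justified only as the number $K$ of clusters grows. We develop an exact theory of testing for these models. For two specified sets of mutually absolutely continuous marginal laws, we construct a randomized test that has size exactly $\alpha$ under every dependence structure and the largest possible worst-case power, for any number and sizes of clusters. The least favourable dependence is a shared frailty model. For convex composite hypotheses whose marginal laws are mutually absolutely continuous and may depend on earlier clusters, a backward recursion gives the maximin power. When a treatment varies within clusters and the two arms share a censoring law, we obtain an explicit test of no effect whose size is exact for every baseline, cure rate and dependence structure. In the two-arm promotion time cure model with independent clusters, no level $\alpha$ test improves its worst-case power at a specified alternative by more than $O(K^{-1/2})$. With small effects, complete follow-up and cure probability $q\le 1/e$, the information that a cluster guarantees about the log hazard ratio is $1/e-q/2$.
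\end{abstract}

\section{Introduction}\label{s:1}

Failure times recorded on the teeth of one patient, or on the members of one family, are dependent in ways that are rarely understood. A frailty model describes this dependence by a latent variable. A marginal model specifies only the law of each failure time (Wei et al., 1989). When some units never fail, a common choice for that law is the promotion time cure (PTC) model (Yakovlev and Tsodikov, 1996), for which Chen et al.\ (2002) gave a frailty formulation.

Marginal models are usually fitted by generalized estimating equations (GEE; Liang and Zeger, 1986) or quadratic inference functions (QIF; Qu et al., 2000). Cai and Prentice (1995), Gray and Li (2002) and Chen et al.\ (2010) studied the weighting of such equations for failure times. Xiao et al.\ (2025) developed both methods for the marginal PTC model, with the aim of obtaining valid and optimal inference when the working correlation is wrong. In this literature validity is asymptotic, and optimality refers to a class of estimating equations. For independent data, the Neyman--Pearson lemma gives exact validity and optimality among all tests. It is natural to ask whether marginal models admit such a lemma.

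Robust testing theory does not supply one. Huber and Strassen (1973) found exact maximin tests for hypotheses defined by alternating capacities of order two. In their setting a single statistic is optimal at every level, and Section~\ref{s:2.2} shows that marginal models need not have such a statistic. For general convex hypotheses, Birg\'e (1984) obtained exponential error bounds. Brand\~ao et al.\ (2020) found the optimal exponents when the law of each observation may depend on the past, and Fau\ss{} et al.\ (2020) characterized minimax sequential tests by Bellman equations. Finite-sample validity can be secured by keeping one member of each cluster, which is the sampling step of Hoffman et al.\ (2001), or by averaging the members' likelihood ratios (Vovk and Wang, 2021). For paired data, the sign-change tests of Lehmann and Stein (1949) are exact under exchangeability, which equality of the marginal laws does not imply.

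The closest work is that of de Oliveira et al.\ (2026). They consider one decision, with two states, based on finite signals whose dependence is unknown. They show that the worst case is the Blackwell supremum of the signals (see Kertz and R\"osler, 1992; Bertschinger and Rauh, 2014). They attain the resulting bound by splitting the decision into binary comparisons and assigning each to its best source. This essentially settles the case of one cluster with specified marginals, and our constructions use their splitting idea. We also use conditional rejection probabilities (M\"uller and Sch\"afer, 2004), paired bets (Shekhar and Ramdas, 2024), and products and symmetrizations of power curves (Dong et al., 2022).

In this paper we prove a Neyman--Pearson lemma for any number of clusters with specified marginal laws. For bounded marginal log-likelihood ratios, we also construct a cluster log-likelihood ratio that is valid under every dependence structure. We then treat composite hypotheses, which arise when the baseline is unknown. There the optimality is exact if the unknown marginal laws may depend on earlier clusters. For the two-arm PTC model with independent clusters, it holds up to $O(K^{-1/2})$.

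Section~\ref{s:2} presents the model and the tests. Section~\ref{s:3} evaluates the guaranteed power and the required number of clusters. Section~\ref{s:4} concludes, and the appendices contain the proofs.

\section{Marginal PTC model and exact tests}\label{s:2}

\subsection{Marginal PTC model}\label{s:2.1}

There are $K$ clusters, and cluster $i$ has $n_i$ members. Member $j$ has a fixed covariate vector $\bm X_{ij}$ that includes an intercept, a failure time $\tilde T_{ij}\in(0,\infty]$, and a finite censoring time $C_{ij}$. We observe $O_{ij}=(T_{ij},\delta_{ij})$, where $T_{ij}=\min(\tilde T_{ij},C_{ij})$ and $\delta_{ij}=I(\tilde T_{ij}\le C_{ij})$. Write $O_i=(O_{i1},\dots,O_{in_i})$. The marginal PTC model is
\begin{equation}\label{ptc}
\Pr(\tilde T_{ij}>t)=\exp\{-\mu_{ij}F(t)\},\qquad \mu_{ij}=\exp(\bm\beta^T\bm X_{ij}),
\end{equation}
where $F$ is a proper distribution function. The cure probability is $q_{ij}=\exp(-\mu_{ij})$.

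Following Xiao et al.\ (2025), we assume that $C_{ij}$ is independent of $\tilde T_{ij}$, and we assume nothing else about the joint law within a cluster. Every \emph{coupling}, meaning every law of $O_i$ with the prescribed marginals, is then possible. Indeed, one can draw each $(\tilde T_{ij},C_{ij})$ from its conditional law given $O_{ij}$.

Our theorems apply to any marginal model with outcomes in Polish spaces. Let $P_{ij}$ and $Q_{ij}$ be the null and alternative laws of $O_{ij}$. We assume that they are mutually absolutely continuous, and put $L_{ij}=dQ_{ij}/dP_{ij}\in(0,\infty)$. For two values $\bm\beta^0,\bm\beta^1$ in \eqref{ptc}, with a given continuous $F$ and given censoring laws,
\begin{equation}\label{lr}
\log L_{ij}=\delta_{ij}\log(\mu^1_{ij}/\mu^0_{ij})-(\mu^1_{ij}-\mu^0_{ij})F(T_{ij}),
\end{equation}
which is bounded.

Let $\mathcal H_0$ be the set of laws of the data under which each $O_{ij}$ has conditional law $P_{ij}$ given $O_1,\dots,O_{i-1}$. Define $\mathcal H_1$ in the same way from the $Q_{ij}$. These sets include all laws with independent clusters and arbitrary couplings. A test $\phi\in[0,1]$ is a probability of rejection. Its \emph{guaranteed power} is the infimum of $E\phi$ over the alternative. The \emph{maximin power} is the supremum of the guaranteed power over tests of level $\alpha\in(0,1)$.

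\subsection{The maximin test for specified marginals}\label{s:2.2}

Let $R_{ij}(u)$ be the power of the most powerful size $u$ test of $P_{ij}$ against $Q_{ij}$, and let
\[
R_i=\text{the least concave majorant of }\max_jR_{ij}\text{ on }[0,1].
\]
Lemma~\ref{l:env} in Appendix A shows that $R_i$ is a distribution function with a positive nonincreasing density $r_i$. For each $u$ it also gives a test $\chi_{i,u}(O_i)$ with size $u$ and power $R_i(u)$ under every coupling. This test is a mixture of at most two single-member likelihood ratio tests.

Consider an auxiliary experiment with independent observations $U_1,\dots,U_K$. Each $U_i$ is uniform on $(0,1)$ under the null and has density $r_i$ under the alternative. We use the subscripts $0$ and $1$ for probabilities and expectations in these two cases. Let $W_i(a)$ be the Neyman--Pearson power at size $a$ based on $U_{i+1},\dots,U_K$, with $W_K(a)=a$.

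The size $a$ likelihood ratio test based on $U_i,\dots,U_K$ rejects for large $\prod_{k\ge i}r_k(U_k)$, with constant randomization at the critical value. Let $g_{i,a}(u)$ be its null rejection probability given $U_i=u$. Starting from $A_0=\alpha$, compute from the observed data
\begin{equation}\label{test1}
A_i=\int_0^1\chi_{i,u_i(y)}(O_i)\,dy,\qquad u_i(y)=\int_0^1I\{g_{i,A_{i-1}}(u)>y\}\,du .
\end{equation}
The value $A_i$ is the level that is passed on to the remaining clusters.

\begin{theorem}\label{t:1}
Suppose that $P_{ij}$ and $Q_{ij}$ are mutually absolutely continuous. For all $K$, $n_1,\dots,n_K$ and $\alpha$,
\begin{enumerate}[(a)]
\item the test $\phi=A_K$ satisfies $E\phi=\alpha$ on $\mathcal H_0$ and $E\phi\ge W_0(\alpha)$ on $\mathcal H_1$;
\item there are $\mathbb P^*\in\mathcal H_0$ and $\mathbb Q^*\in\mathcal H_1$, not depending on $\alpha$, such that every test of level $\alpha$ under $\mathbb P^*$ has power at most $W_0(\alpha)$ under $\mathbb Q^*$. Under both laws the clusters are independent, and the members of cluster $i$ are independent given a frailty $U_i$.
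\end{enumerate}
Hence the maximin power is $W_0(\alpha)$, whether or not the clusters are required to be independent.
\end{theorem}

The proof is in Appendix A.

\paragraph{Example.}
Take two patients with two teeth each, and suppose that only cure statuses are observed. Let $B_1$ be the event that a patient's first tooth fails, and $B_2$ the event that the second is cured. Let their probabilities be $(1/4,1/2)$ under the null and $(1/2,3/4)$ under the alternative. At $\alpha=3/16$, formula \eqref{test1} gives $A_1=\{I(B_1)+I(B_2)\}/4$ for the first patient. If $A_1=1/4$, we reject when the second patient has $B_1$. If $A_1=1/2$, we reject when the second patient has $B_2$. The size is always $3/16$ and the power is at least $1/2$. A test that reads one tooth per patient, even adaptively, has power at most $15/32$.

For a single patient, the only maximin tests at levels $1/4$ and $1/2$ are $I(B_1)$ and $I(B_2)$. Their rejection regions are not nested, so no statistic is optimal at both levels.

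\medskip
Theorem~\ref{t:1} also solves the semiparametric problem when the worst case is taken over all baselines. Let $\tau$ be a known cure threshold.

\begin{corollary}\label{c:1}
In model \eqref{ptc}, let the censoring times be fixed, and let $F$ range over all distribution functions with $F(\tau)=1$, jumps being allowed. For testing $\bm\beta^0$ against $\bm\beta^1$, the test \eqref{test1} based on $\{\delta_{ij}:C_{ij}\ge\tau\}$ is maximin over all baselines and couplings.
\end{corollary}

Here $R_i$ is the upper boundary of the convex hull of $(0,0)$, $(1,1)$ and the points $(q^0_{ij},q^1_{ij})$ and $(1-q^0_{ij},1-q^1_{ij})$ with $C_{ij}\ge\tau$. The least favourable baseline is degenerate. Sections~\ref{s:2.4} and \ref{s:2.5} therefore consider tests that are valid for all baselines and maximize the guaranteed power at a chosen one.

\subsection{A log-likelihood ratio for marginal models}\label{s:2.3}

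For $t\ge0$, put $D_{ij}(t)=\int(L_{ij}-t)_+\,dP_{ij}$. Among the members that maximize $D_{ij}(t)$, let $j_i(t)$ be the first with the smallest $P_{ij}(L_{ij}>t)$. Define
\[
\Lambda_i=\int_{-\infty}^{\infty}\big[I\{\log L_{i,j_i(e^y)}>y\}-I(y<0)\big]\,dy,\qquad \Lambda=\sum_{i=1}^K\Lambda_i .
\]
When $n_i=1$, $\Lambda_i$ is the usual log-likelihood ratio. In general it is a sum of increasing transformations of the members' log-likelihood ratios.

\begin{theorem}\label{t:2}
Suppose that each $\log L_{ij}$ is bounded.
\begin{enumerate}[(a)]
\item For $k=0,1$, every law in $\mathcal H_k$ and every convex $f$, we have $Ef(\Lambda)\le E_kf\{\sum_i\log r_i(U_i)\}$.
\item The sequence $\exp(\Lambda_1+\dots+\Lambda_i)$, started at $1$, is a supermartingale on $\mathcal H_0$. Its reciprocal is a supermartingale on $\mathcal H_1$.
\item For $0<s<1$ and every real statistic $S$,
\[
\Big(\sup_{\mathcal H_0}Ee^{sS}\Big)^{1-s}\Big(\sup_{\mathcal H_1}Ee^{-(1-s)S}\Big)^{s}\ \ge\ \prod_{i=1}^K\int_0^1r_i(u)^s\,du ,
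\]
and $S=\Lambda$ gives equality for all $s$.
\end{enumerate}
\end{theorem}

The proof is in Appendix B. By (b), a sequential test with boundaries $\pm c$ for the partial sums of the $\Lambda_i$ has both error probabilities at most $e^{-c}$ under any dependence. By (c), no statistic has better Chernoff bounds than $\Lambda$.

\subsection{Convex composite hypotheses}\label{s:2.4}

For each $i$, let $\mathcal M_i^0$ and $\mathcal M_i^1$ be nonempty convex sets of vectors of $n_i$ marginal laws. Hypothesis $k$ now states that, given the earlier clusters, the vector of marginal laws of cluster $i$ lies in $\mathcal M_i^k$. This vector may depend on the earlier clusters.

For $\bm P\in\mathcal M_i^0$ and $\bm Q\in\mathcal M_i^1$, let $R_{\bm P\bm Q}$ be the concave majorant of Section~\ref{s:2.2}. Define
\[
(R*V)(a)=\sup\Big\{\int_0^1V(g(u))\,dR(u):\ 0\le g\le1,\ \int_0^1g(u)\,du\le a\Big\},
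\]
and
\begin{equation}\label{rec}
V_K(a)=a,\qquad V_{i-1}(a)=\inf_{\bm P\in\mathcal M_i^0,\ \bm Q\in\mathcal M_i^1}(R_{\bm P\bm Q}*V_i)(a).
\end{equation}

\begin{theorem}\label{t:3}
Suppose that, for each $i$ and $j$, all laws of $O_{ij}$ allowed by the convex sets $\mathcal M_i^0$ and $\mathcal M_i^1$ are mutually absolutely continuous. Then the maximin power at level $\alpha$ is $V_0(\alpha)$.
\end{theorem}

The proof is in Appendix C. The recursion \eqref{rec} involves only marginal laws.

As an application, consider model \eqref{ptc} with arbitrary covariates and one censoring law per cluster. If no covariate has an effect, the members of a cluster have the same unknown law, and the vectors $(P,\dots,P)$ form a convex set. Theorem~\ref{t:3} gives the maximin power for this hypothesis of equal marginals against any specified PTC alternative with continuous $F$. Appendix C shows that no absolute continuity condition on $P$ is needed here.

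\subsection{The test of no treatment effect}\label{s:2.5}

For a binary treatment the solution is explicit. Suppose that cluster $i$ is divided into matched sets, indexed by $s$, each containing at least one treated member (arm $+$) and one control (arm $-$). A split-mouth trial with one pair of teeth per patient is the simplest case.

The null hypothesis $\mathcal N$ states that, given the earlier clusters, all members of a matched set have the same marginal law. That law is unrestricted and may depend on the earlier clusters. Suppose that the clusters are independent and that matched members share their other covariates and their censoring law. Then $\mathcal N$ contains model \eqref{ptc} with a zero treatment coefficient, for every baseline and every value of the other coefficients.

Under the alternative $\mathcal H_1$, the two arms of set $s$ have specified, mutually absolutely continuous laws $Q^+_{is}$ and $Q^-_{is}$. Put
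\[
\bar Q_{is}=\frac{Q^+_{is}+Q^-_{is}}2,\qquad m_{is}=\tanh\Big(\frac12\log\frac{dQ^+_{is}}{dQ^-_{is}}\Big),
\]
so that $dQ^\pm_{is}=(1\pm m_{is})\,d\bar Q_{is}$. For $t\ge0$, let
\begin{equation}\label{delta}
\Delta_i(t)=\max_{s}\ \max_{\sigma=\pm}\int(\sigma m_{is}-t)_+\,d\bar Q_{is}.
\end{equation}
Appendix D shows that there is a random variable $M_i\in[0,1]$ with $E(M_i-t)_+=2\Delta_i(t)$ for $t\ge0$. The complete testing procedure is as follows.

\begin{enumerate}[{Step }1.]
\item Set $G_K(a)=a$. For $i=K,\dots,1$, compute
\begin{equation}\label{bell}
G_{i-1}(a)=E\max_{0\le d\le\min(a,1-a)}\Big\{\frac{1+M_i}2G_i(a+d)+\frac{1-M_i}2G_i(a-d)\Big\}.
\end{equation}
Let $d_i(a,x)$ be the smallest maximizer when $M_i=x$. For $y\ge0$, let $t_i(a,y)=\max\{x\in[0,1]:d_i(a,x)\le y\}$.
\item For each $t$, among the maximizers $(s,\sigma)$ in \eqref{delta}, take the first with the smallest $\bar Q_{is}(\sigma m_{is}>t)$. Let $\xi_i(t)$ be the proportion of members in arm $\sigma$ of set $s$ with $\sigma m_{is}(O_{ij})>t$. Let $\xi_i'(t)$ be the proportion satisfying the same inequality in the other arm of that set.
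\item Set $A_0=\alpha$. For $i=1,\dots,K$, compute
\begin{equation}\label{test2}
A_i=A_{i-1}+\int_0^\infty\big[\xi_i\{t_i(A_{i-1},y)\}-\xi_i'\{t_i(A_{i-1},y)\}\big]\,dy .
\end{equation}
\item Reject with probability $A_K$.
\end{enumerate}

\begin{theorem}\label{t:4}
For all $K$, all sizes of the matched sets and all $\alpha$,
\begin{enumerate}[(a)]
\item $A_K\in[0,1]$, $EA_K=\alpha$ on $\mathcal N$, and $EA_K\ge G_0(\alpha)$ on $\mathcal H_1$;
\item there is a shared frailty law in $\mathcal H_1$, with independent clusters, under which every test of level $\alpha$ on $\mathcal N$ has power at most $G_0(\alpha)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix D. A wrong choice of $Q_{is}^\pm$ affects the power of the test but not its size.

With one pair per cluster, the proof of (b) uses only null laws under which each pair is exchangeable given the past. Thus weakening the null from conditional exchangeability to equality of the conditional marginals costs no maximin power, at any sample size.

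\section{Guaranteed power and number of clusters}\label{s:3}

The hypothesis $\mathcal N$ is larger than the null of a PTC model with independent clusters and one baseline. We now bound the power lost by using it. In the setting of Section~\ref{s:2.5}, put
\[
v=\sum_{i=1}^KEM_i^2=4\sum_{i=1}^K\int_0^1\Delta_i(t)\,dt,\qquad b=\max_{i,s}\|m_{is}\|_\infty .
\]
Let $\bar G(\alpha)$ be the maximin power when the clusters are known to be independent and the null marginals are known to be $\bar Q_{is}$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{t:5}
If $v>0$, then for a constant $C_\alpha$ depending only on $\alpha$,
\[
\Phi(\sqrt v-z_\alpha)-\frac{C_\alpha b}{\sqrt v}\ \le\ G_0(\alpha)\ \le\ \bar G(\alpha)\ \le\ \Phi(\sqrt v-z_\alpha)+\frac{C_\alpha b}{\sqrt v}.
\]
\end{theorem}

Now let each cluster be one matched set. Under the alternative, controls have cumulative hazard $\mu F$ and treated members have cumulative hazard $e^{\beta}\mu F$, where $F$ is continuous and $\beta\ne0$. All members have the same censoring law, and a control is observed to fail with positive probability. Let $\omega=\delta-\mu F(T)$ be the martingale residual of a control, and define
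\[
J=\int_0^\infty\max\{E(\omega-t)_+,\ E(-\omega-t)_+\}\,dt .
\]

\begin{corollary}\label{c:2}
In this two-arm PTC model the following statements hold.
\begin{enumerate}[(a)]
\item Consider any test that has level $\alpha$ at $\beta=0$ for independent clusters, all couplings, and all common intercepts and continuous baselines. Its guaranteed power over independent clusters exceeds that of \eqref{test2} by at most $CK^{-1/2}$. The constant $C$ does not depend on $K$, $\beta$ or the cluster sizes.
\item As $\beta\to0$, $v=K\beta^2\{J+O(\beta)\}$.
\item If $F(\tau)=1$ and follow-up reaches $\tau$, then in terms of the control cure probability $q=e^{-\mu}$,
\[
J=\frac1e-\frac q2\quad\text{for }q\le\frac1e,\qquad\qquad J=\frac{1-q-q\log^2q}{2}\quad\text{for }q\ge\frac12 .
\]
\end{enumerate}
\end{corollary}

Both results are proved in Appendix E. For small effects, the smallest number of clusters that guarantees power $1-\gamma>\alpha$ under every dependence structure is therefore asymptotic to
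\[
(z_\alpha+z_\gamma)^2/(\beta^2J).
\]
A pair known to be independent has information $(1-q)/2$. Table~\ref{tab} compares the two quantities. The value $q=0.86$ is the plateau of the tooth survival curve in Xiao et al.\ (2025). At that cure rate, protection against arbitrary dependence requires about 16\% more pairs.

\begin{table}[ht]
\centering
\caption{Guaranteed information per cluster under complete follow-up.}\label{tab}
\begin{tabular}{lccccc}
\toprule
Cure probability $q$ & 0.10 & 0.25 & 0.50 & 0.70 & 0.86\\
\midrule
Arbitrary dependence, $J$ & 0.318 & 0.243 & 0.130 & 0.105 & 0.060\\
Independent pair, $(1-q)/2$ & 0.450 & 0.375 & 0.250 & 0.150 & 0.070\\
Ratio of sample sizes & 1.42 & 1.54 & 1.92 & 1.42 & 1.16\\
\bottomrule
\end{tabular}
\end{table}

The exact test can also guarantee more power than the usual asymptotic test. The paired log-rank test with a sandwich variance has local information $(E\omega^2)^2/\operatorname{var}(\omega^+-\omega^-)$, where $\omega^\pm$ are the residuals of the two members. Countermonotone exponential variables have correlation $1-\pi^2/6$. Under that coupling the information tends to $3/\pi^2\approx0.304$ as $q\to0$, whereas $J\to1/e\approx0.368$.

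\section{Conclusions and discussions}\label{s:4}

Marginal models admit an exact optimality theory for testing. For specified marginals, the maximin power is that of an experiment with one frailty variable per cluster. For a treatment assigned within clusters, the test \eqref{test2} has exact size with no knowledge of the baseline, the common censoring law or the dependence.

The results have limits. The tests are randomized and take the clusters in an order fixed in advance. For independent clusters, averaging \eqref{test1} over all orders keeps its size and guaranteed power. The criterion is worst-case power, so a GEE or QIF test may be more powerful under a particular favourable dependence. If censoring is random and the whole censoring vector is assumed independent of the failure vector, our tests keep their size and guaranteed power, but we do not claim that they remain optimal.

Two problems remain open. For the null of no treatment effect with independent clusters, we have determined the maximin power only up to $O(K^{-1/2})$. Also, a null that fixes a nonzero coefficient and leaves a continuous baseline unknown is not convex, so Theorem~\ref{t:3} does not cover it.

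\section*{Appendix A. Proof of Theorem 1 and Corollary 1}

For integrable variables, write $X\preceq Y$ if $EX=EY$ and $E(X-c)_+\le E(Y-c)_+$ for all $c$. This is the convex order. It implies $Ef(X)\le Ef(Y)$ for every continuous convex $f$ on an interval containing the values of both variables. The first lemma is a form of the comonotone bound of Meilijson and N\'adas (1979).

\begin{lemma}\label{l:layer}
Let $Y$ be bounded. Let $(\xi_y)_{y\in\mathbb R}$ be a jointly measurable process with values in $[0,1]$ and $E\xi_y=\Pr(Y>y)$ for almost all $y$. Then $X=\int\{\xi_y-I(y<0)\}\,dy$ satisfies $X\preceq Y$.
\end{lemma}

\begin{proof}
Fubini's theorem shows that the integral converges almost surely and that $EX=EY$. For each $c$,
\[
X-c=\int\{\xi_y-I(y<c)\}\,dy\le\int_c^\infty\xi_y\,dy .
\]
The right side is nonnegative and has mean $E(Y-c)_+$.
\end{proof}

\begin{lemma}\label{l:kernel}
Let $O$ have law $P$ on a Polish space, and suppose that $f(O)\preceq Z$. There is a Markov kernel $\kappa$ such that $E\kappa(Z,B)=P(B)$ and $E\{Z\kappa(Z,B)\}=\int_Bf\,dP$ for all Borel sets $B$.
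\end{lemma}

\begin{proof}
Strassen (1965) proved that $X\preceq Z$ if and only if the two variables can be coupled with $E(Z\mid X)=X$. Apply this to $X=f(O)$, and draw $Z$ given $O$ from its conditional law given $X$. Then $E(Z\mid O)=f(O)$. Let $\kappa$ be the conditional law of $O$ given $Z$.
\end{proof}

The next lemma concerns one cluster, and we omit the index $i$. Put $D=\max_jD_j$.

\begin{lemma}\label{l:env}
\begin{enumerate}[(a)]
\item $R$ is a distribution function on $[0,1]$ with a positive nonincreasing density $r$, and $E_0\{r(U)-t\}_+=D(t)$ for $t\ge0$.
\item The event $\{L_{j(t)}>t\}$ has probability $\Pr_0\{r(U)>t\}$ under the null marginals and $\Pr_1\{r(U)>t\}$ under the alternative marginals.
\item There is a jointly measurable family of tests $\chi_u$, $0\le u\le1$, with size $u$ and power $R(u)$. Each is a convex combination of at most two indicators of single-member events.
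\item There are kernels $\kappa_j$ with $\int\kappa_j(u,\cdot)\,du=P_j$ and $\int\kappa_j(u,\cdot)r(u)\,du=Q_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $D_j$ is convex and decreases from $1$ to $0$. Its right derivative is $-P_j(L_j>t)$ and its left derivative is $-P_j(L_j\ge t)$. Therefore $D$ is convex, and
\[
-D'(t+)=\min_jP_j(L_j>t),\qquad -D'(t-)=\max_jP_j(L_j\ge t),
\]
where both extrema are over the $j$ with $D_j(t)=D(t)$. The first is attained at $j(t)$. Let $j'(t)$ be the first index attaining the second.

The function $-D'(t+)$ equals $1$ at $t=0$ and decreases to $0$. It is thus the survival function of a positive variable $Z$, with $E(Z-t)_+=D(t)$ and $EZ=1$. Write $Z=r(U)$, with $U$ uniform and $r$ nonincreasing. Since $D_j(t)=\sup_u\{R_j(u)-tu\}$, the least concave majorant is
\[
R(u)=\inf_{t\ge0}\{D(t)+tu\}=\int_0^ur(x)\,dx .
\]
For $0<u<1$, the infimum is attained at $t=r(u)$. This proves (a).

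The events $\{L_{j(t)}>t\}$ and $\{L_{j'(t)}\ge t\}$ have null probabilities $\Pr(Z>t)$ and $\Pr(Z\ge t)$. For each event, the alternative probability is $D(t)$ plus $t$ times the null probability. Since $D(t)+t\Pr(Z>t)=E\{ZI(Z>t)\}$, we obtain (b).

For $0<u<1$ and $t=r(u)$, we have $\Pr(Z>t)\le u\le\Pr(Z\ge t)$. Let $\chi_u$ be the mixture of the two indicators that has size $u$, using the first if their sizes agree. Its power is $D(t)+tu=R(u)$. Put $\chi_0=0$ and $\chi_1=1$. All indices and weights are Borel functions of $u$, which proves (c).

Finally, $D_j\le D$ gives $L_j\preceq r(U)$ under the null, and Lemma~\ref{l:kernel} proves (d).
\end{proof}

For a nonincreasing $g:(0,1)\to[0,1]$, let $u(y)$ be the length of the interval $\{g>y\}$, and put $\tilde g=\int_0^1\chi_{u(y)}\,dy$. The event $\{g(U)>y\}$ has null probability $u(y)$ and alternative probability $R(u(y))$. Lemmas~\ref{l:layer} and \ref{l:env}(c) give
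\begin{equation}\label{transfer}
0\le\tilde g\le1,\qquad \tilde g\preceq g(U).
\end{equation}
This holds for every null coupling with $U$ uniform, and for every alternative coupling with $U$ having density $r$.

\begin{proof}[\textbf{Proof of Theorem 1}]
(a) The function $g_{i,a}(u)$ is jointly measurable and nonincreasing in $u$, and its integral over $u$ is $a$. Given $U_i=u$, the likelihood ratio test that defines it is a test of size $g_{i,a}(u)$ based on $U_{i+1},\dots,U_K$. Hence
\[
W_{i-1}(a)\le E_1W_i\{g_{i,a}(U_i)\}.
\]
Apply \eqref{transfer} conditionally on the earlier clusters, with $g=g_{i,A_{i-1}}$ and $\tilde g=A_i$. On $\mathcal H_0$, it shows that $(A_i)$ is a martingale, so $EA_K=\alpha$. On $\mathcal H_1$, since $W_i$ is continuous and concave, it gives
\[
E\{W_i(A_i)\mid O_1,\dots,O_{i-1}\}\ge W_{i-1}(A_{i-1}).
\]
Therefore $EA_K=EW_K(A_K)\ge W_0(\alpha)$.

(b) Given $U_1,\dots,U_K$, draw the $O_{ij}$ independently from $\kappa_{ij}(U_i,\cdot)$. By Lemma~\ref{l:env}(d), the null and alternative laws of the $U_i$ produce laws $\mathbb P^*\in\mathcal H_0$ and $\mathbb Q^*\in\mathcal H_1$. For any test $\phi$, the function $E(\phi\mid U_1,\dots,U_K)$ is the same under both laws. It is a test in the auxiliary experiment with the same size and power as $\phi$. The Neyman--Pearson lemma gives the bound.
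\end{proof}

\begin{proof}[\textbf{Proof of Corollary 1}]
If $C_{ij}\ge\tau$, then $\delta_{ij}$ is Bernoulli with mean $1-q_{ij}$ for every $F$. So Theorem~\ref{t:1}(a) applies for all baselines. When $F(t)=I(t\ge\tau)$, the data are a function of these indicators, and Theorem~\ref{t:1}(b) gives the matching bound.
\end{proof}

\section*{Appendix B. Proof of Theorem 2}

By Lemmas~\ref{l:layer} and \ref{l:env}(b), $\Lambda_i\preceq\log r_i(U_i)$ conditionally on the earlier clusters, under either hypothesis. Take the $U_i$ independent of the data. Replacing $\Lambda_K,\dots,\Lambda_1$ in turn by $\log r_K(U_K),\dots,\log r_1(U_1)$ proves (a). Part (b) follows from the same conditional comparison, because $E_0r_i(U_i)=E_1\{1/r_i(U_i)\}=1$.

For (c), use the construction in Theorem~\ref{t:1}(b). The joint likelihood ratio of the frailties and the data is $\mathcal L=\prod_ir_i(U_i)$. By H\"older's inequality,
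\[
\prod_i\int_0^1 r_i^s=E_0\big[(e^{sS})^{1-s}(\mathcal Le^{-(1-s)S})^s\big]\le(E_{\mathbb P^*}e^{sS})^{1-s}(E_{\mathbb Q^*}e^{-(1-s)S})^s .
\]
For $S=\Lambda$, part (a) bounds each of the two suprema by $\prod_i\int r_i^s$. \qed

\section*{Appendix C. Proof of Theorem 3}

We use the following minimax theorem of Fan (1953). Let $\mathcal B$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal C$ be convex. If the real function $f(h,c)$ is concave and upper semicontinuous in $h\in\mathcal B$ and affine in $c\in\mathcal C$, then $\max_h\inf_cf=\inf_c\max_hf$.

\emph{Regularity.} Let $\mathcal V$ be the class of continuous concave maps $V:[0,1]\to[0,1]$ with $V(0)=0$ and $V(1)=1$. Such maps are nondecreasing. For $V\in\mathcal V$, the function $R*V$ is concave. Taking $g$ constant gives $R*V\ge V$, and Jensen's inequality gives $R*V\le V\circ R$. These bounds give continuity at the endpoints, so by induction every $V_i$ lies in $\mathcal V$. Since $r$ is nonincreasing, rearrangement shows that the supremum defining $R*V$ may be restricted to nonincreasing $g$.

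Fix $\eta>0$. Choose a finite grid in $[0,1]$, containing $0$ and $1$, such that every $V_i$ changes by at most $\eta$ between neighbouring points.

\emph{Construction of a test.} Fix $i$ and a grid point $a$. Let $\nu_j$ be one of the allowed laws of $O_{ij}$, and put
\[
\mathcal B=\Big\{h\in\prod_jL^2(\nu_j):\ h_j\ge0,\ \sum_j\|h_j\|_\infty\le1\Big\},\qquad h(O_i)=\sum_jh_j(O_{ij}).
\]
The set $\mathcal B$ is convex, closed and bounded, hence weakly compact. Let $\mathcal C$ be the convex set of all couplings of vectors in $\mathcal M_i^1$. For $\Pi\in\mathcal C$, the map $h\mapsto E_\Pi V_i\{h(O_i)\}$ is concave and norm continuous on $\mathcal B$, hence weakly upper semicontinuous. Let $\Gamma(h)$ be its infimum over $\mathcal C$. Similarly, the affine map $h\mapsto\bm Ph=\sum_j\int h_j\,dP_j$ is weakly continuous on $\mathcal B$.

By Lemma~\ref{l:env}(c), each $\tilde g$ in \eqref{transfer} has the form $h(O_i)$ with $h\in\mathcal B$. For each $\bm P\in\mathcal M_i^0$, the minimax theorem and \eqref{transfer} therefore give
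\[
\max_{\bm Ph\le a}\Gamma(h)=\inf_{\Pi\in\mathcal C}\ \max_{\bm Ph\le a}E_\Pi V_i\{h(O_i)\}\ge\inf_{\bm Q\in\mathcal M_i^1}(R_{\bm P\bm Q}*V_i)(a)\ge V_{i-1}(a).
\]
So the compact convex set $\{h:\Gamma(h)\ge V_{i-1}(a)\}$ meets $\{h:\bm Ph\le a\}$ for every $\bm P$. Apply the minimax theorem on this set to $-\bm Ph$. It gives a single element $h_{i,a}$ with $\bm Ph_{i,a}\le a$ for all $\bm P\in\mathcal M_i^0$. Choose Borel versions that satisfy the bounds defining $\mathcal B$ everywhere.

Put $A_0=\alpha$. At step $i$, round $A_{i-1}$ down to a grid point $a$ and set $A_i=h_{i,a}(O_i)$. Under the null, $(A_i)$ is a supermartingale. Under the alternative, $EV_i(A_i)\ge EV_{i-1}(A_{i-1})-\eta$. Thus $A_K$ has level $\alpha$ and guaranteed power at least $V_0(\alpha)-K\eta$.

\emph{Bound for every test.} For each $i$ and grid point $a$, choose $\bm P,\bm Q$ with $(R_{\bm P\bm Q}*V_i)(a)\le V_{i-1}(a)+\eta$. Let $\Pi^0_{i,a}$ and $\Pi^1_{i,a}$ be the frailty couplings obtained from Lemma~\ref{l:env}(d). For a level $\alpha$ test $\phi$, define
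\[
\psi_K=\phi,\qquad \psi_{i-1}(o_1,\dots,o_{i-1})=\max_a\int\psi_i(o_1,\dots,o_i)\,\Pi^0_{i,a}(do_i).
\]
Using a maximizing coupling at each step defines a null law, so $\psi_0\le\alpha$.

Define an alternative law as follows. At step $i$, round $\psi_{i-1}$ up to a grid point $a$ and draw $O_i$ from $\Pi^1_{i,a}$. Given the past, let $g(u)$ be the mean of $\psi_i$ when the frailty equals $u$. Then $\int g\le\psi_{i-1}\le a$. By Jensen's inequality,
\[
E\{V_i(\psi_i)\mid O_1,\dots,O_{i-1}\}\le\int V_i(g)\,dR_{\bm P\bm Q}\le V_{i-1}(\psi_{i-1})+2\eta .
\]
The power of $\phi$ under this law is at most $V_0(\alpha)+2K\eta$. Letting $\eta\to0$ proves the theorem. \qed

For the hypothesis of equal marginals, the inequalities $\bm Ph_{i,a}\le a$ imply that the components of $h_{i,a}$ satisfy $\sum_jh_j(o)\le a$ for almost every $o$. Set all components to zero on the exceptional set. The power is unchanged, and the test is then valid for every common marginal law.

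\section*{Appendix D. Proof of Theorem 4}

\emph{The frailty.} The function $\Delta_i$ is convex and nonincreasing, and it vanishes for $t\ge1$. For the pair $(s,\sigma)$ chosen in Step 2,
\begin{equation}\label{der}
-\Delta_i'(t+)=\bar Q_{is}(\sigma m_{is}>t).
\end{equation}
Since $\int m_{is}\,d\bar Q_{is}=0$, both signs attain the maximum in \eqref{delta} at $t=0$. Hence $-\Delta_i'(0+)\le1/2$, and we may define $M_i\ge0$ by $\Pr(M_i>t)=-2\Delta_i'(t+)$.

Let $Z_1,\dots,Z_K$ be independent with $|Z_i|=M_i$. Under $\Pr_0$, the sign of $Z_i$ is fair given $M_i$. Under $\Pr_1$, it is positive with probability $(1+M_i)/2$. The likelihood ratio of $Z_i$ is then $1+Z_i$, and $E_0(Z_i-t)_+=\Delta_i(t)$ for $t\ge0$.

It follows that $m_{is}$, under $\bar Q_{is}$, is below $Z_i$, under $\Pr_0$, in convex order. For $t\ge0$ the required inequality is \eqref{delta} with $\sigma=+$. For $t<0$, use $\sigma=-$ and the identity $E(X-t)_+=|t|+E(-X-|t|)_+$ for centred $X$.

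For the chosen pair, let $B=\{\sigma m_{is}>t\}$. By \eqref{delta} and \eqref{der},
\[
\bar Q_{is}(B)={\Pr}_0(Z_i>t),\qquad \int_B\sigma m_{is}\,d\bar Q_{is}=E_0\{Z_iI(Z_i>t)\}.
\]
Adding and subtracting these identities shows that, on $\mathcal H_1$ and given the earlier clusters,
\begin{equation}\label{means}
E\xi_i(t)={\Pr}_1(Z_i>t),\qquad E\xi_i'(t)={\Pr}_1(Z_i<-t).
\end{equation}

\emph{The recursion.} Suppose that $G_i$ lies in the class $\mathcal V$ of Appendix C. The objective in \eqref{bell} is continuous and jointly concave in $(a,d)$. The constraint set is convex in $(a,d)$ and varies continuously with $a$. Hence $G_{i-1}\in\mathcal V$. Limits of maximizers are maximizers, so the smallest maximizer $d_i$ is lower semicontinuous. Concavity gives $d_i(a,0)=0$.

For fixed $a$ and $M_i=x$, the objective has the form $f_1(d)+xf_2(d)$ with $f_2$ nondecreasing. If $x<x'$ and $d_i(a,x')<d_i(a,x)$, then $d_i(a,x')$ would also be a maximizer at $x$, contradicting minimality. So $d_i(a,\cdot)$ is nondecreasing. It follows that $t_i$ is well defined and Borel, and that
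\begin{equation}\label{inv}
d_i(a,x)>y\iff x>t_i(a,y)\qquad(y\ge0).
\end{equation}

\emph{Proof of (a).} Condition on the earlier clusters and write $a=A_{i-1}$. For $y\ge\min(a,1-a)$ we have $t_i(a,y)=1$, and the integrand in \eqref{test2} vanishes. Elsewhere it lies in $[-1,1]$. So $A_i\in[0,1]$.

On $\mathcal N$, the proportions $\xi_i(t)$ and $\xi_i'(t)$ have the same conditional mean. Therefore $(A_i)$ is a martingale and $EA_K=\alpha$.

On $\mathcal H_1$, apply Lemma~\ref{l:layer} to $Y=\operatorname{sgn}(Z_i)d_i(a,M_i)$ under $\Pr_1$. Take $\xi_y=\xi_i\{t_i(a,y)\}$ for $y\ge0$ and $\xi_y=1-\xi_i'\{t_i(a,-y)\}$ for $y<0$. The condition of the lemma holds by \eqref{means} and \eqref{inv}. Thus $A_i\preceq a+Y$, and
\[
E\{G_i(A_i)\mid O_1,\dots,O_{i-1}\}\ge E_1G_i(a+Y)=G_{i-1}(a).
\]
Iterating gives $EA_K\ge G_0(\alpha)$.

\emph{Proof of (b).} Call a law of $(Z_1,\dots,Z_K)$ \emph{fair} if, given the earlier terms, each $Z_i$ is symmetric and the law of $|Z_i|$ is absolutely continuous with respect to that of $M_i$.

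\begin{lemma}\label{l:sign}
If a test $\psi(Z_1,\dots,Z_K)$ has mean at most $\alpha$ under every fair law, then $E_1\psi\le G_0(\alpha)$.
\end{lemma}

\begin{proof}
Put $\psi_K=\psi$. For $\bm z=(z_1,\dots,z_{i-1})$, define
\[
\psi_{i-1}(\bm z)=\operatorname*{ess\,sup}_x\ \tfrac12\{\psi_i(\bm z,x)+\psi_i(\bm z,-x)\},
\]
with respect to the law of $M_i$. This function is Borel, being a limit of $L^p$ norms. Draw $|Z_i|$ from the law of $M_i$ conditioned on the average exceeding $\psi_{i-1}(\bm z)-\eta$, and attach a fair sign. Under the resulting fair law, $E\psi\ge\psi_0-K\eta$. Hence $\psi_0\le\alpha$.

Fix $\bm z$ and put $a=\psi_{i-1}(\bm z)$. For almost every $x$, the two numbers $\psi_i(\bm z,\pm x)$ have average at most $a$. Raise them within $[0,1]$ until their average is $a$, and assign the larger to the positive sign. They now have the form $a\pm d$ allowed in \eqref{bell}, and the objective has not decreased. Therefore $E_1G_i\{\psi_i(\bm z,Z_i)\}\le G_{i-1}(a)$. Iterating gives $E_1\psi\le G_0(\psi_0)\le G_0(\alpha)$.
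\end{proof}

Since $m_{is}\preceq Z_i$, Lemma~\ref{l:kernel} gives kernels with
\[
E_0\{(1\pm Z_i)\kappa_{is}(Z_i,\cdot)\}=Q^\pm_{is}.
\]
Given $Z_1,\dots,Z_K$, draw all members independently. Use $\kappa_{is}(Z_i,\cdot)$ for the treated members of set $s$ and $\kappa_{is}(-Z_i,\cdot)$ for its controls.

Under $\Pr_1$, the clusters are independent and the treated members have law $Q^+_{is}$. By the symmetry of $\Pr_0$, the controls have law $E_0\{(1-Z_i)\kappa_{is}(Z_i,\cdot)\}=Q^-_{is}$. The data therefore have a law in $\mathcal H_1$. Under a fair law, $Z_i$ remains symmetric given the earlier clusters, so the data have a law in $\mathcal N$. For a test $\phi$ of level $\alpha$ on $\mathcal N$, apply Lemma~\ref{l:sign} to $\psi=E(\phi\mid Z_1,\dots,Z_K)$. \qed

\section*{Appendix E. Proof of Theorem 5 and Corollary 2}

\begin{proof}[\textbf{Proof of Theorem 5}]
The middle inequality follows from Theorem~\ref{t:4}(a). Write $\lambda=\sqrt v$, $\varepsilon=b/\lambda$ and $z=z_\alpha$, and note that $M_i\le b$. Constants depend only on $\alpha$. By enlarging $C_\alpha$, we may assume that $\varepsilon$ is small. We use two cases:
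\[
\text{(i) } b\lambda\ge1,\text{ so that }\lambda^{-2}\le\varepsilon;\qquad
\text{(ii) } b\lambda<1,\text{ so that }b^2<\varepsilon .
\]
We also use the bound
\begin{equation}\label{lip}
|\Phi(x\lambda-z')-\Phi(\lambda-z)|\le C(|x-1|+|z'-z|)\qquad(x\ge0).
\end{equation}
It is trivial for $x<1/2$. For $x\ge1/2$, it holds because $\Phi$ is Lipschitz and $\lambda\Phi'(x\lambda-z)$ is bounded.

\emph{Upper bound.} Under $\Pr_0$, the construction in Appendix D gives independent clusters with marginals $\bar Q_{is}$. Hence $\bar G(\alpha)$ is at most the Neyman--Pearson power for $\Pr_0$ against $\Pr_1$. In case (i), the bound is immediate from $1-\Phi(\lambda-z)\le C\lambda^{-2}$.

In case (ii), consider the log-likelihood ratio $\sum_i\log(1+Z_i)$. Expanding the logarithm and averaging over the signs gives mean $-\frac v2\{1+O(b^2)\}$ under $\Pr_0$ and $\frac v2\{1+O(b^2)\}$ under $\Pr_1$. The variance is $v\{1+O(b^2)\}$ under both. The summands are $O(b)$, so the Berry--Esseen error is $O(\varepsilon)$. The critical value is therefore at least $-\frac v2(1+C\varepsilon)+\lambda(z-C\varepsilon)$, and the power is at most
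\[
\Phi\{\lambda(1+C\varepsilon)-z+C\varepsilon\}+C\varepsilon .
\]
Now apply \eqref{lip}.

\emph{Lower bound.} We construct a test to which Lemma~\ref{l:sign} applies. Put $w=1+\varepsilon$ and
\[
X_i=\frac{Z_i}\lambda I\Big(\sum_{k\le i}Z_k^2\le v\Big),\qquad S_i=\sum_{k\le i}X_k,\qquad H_i=\sum_{k\le i}X_k^2\le1 .
\]
Let $f(s,h)=\Phi\{(s-z\sqrt w)/\sqrt{w-h}\}$ and $\psi=f(S_K,H_K)$. Then $f(0,0)=\alpha$ and $f_h+f_{ss}/2=0$. Both $|f_{hh}|$ and $|f_{ssss}|$ are at most $C(w-h)^{-2}$.

Under a fair law, $X_i$ is symmetric given the past and $|Z_i|$, and $|X_i|\le\varepsilon$. Expand about $(S_{i-1},H_i)$. The conditional mean of $f(S_i,H_i)-f(S_{i-1},H_{i-1})$ is at most
\[
\frac{CX_i^4}{(w-H_i)^2}\le2C\varepsilon^2\Big(\frac1{w-H_i}-\frac1{w-H_{i-1}}\Big),
\]
where we used $X_i^2\le\varepsilon\le w-H_i$. Summing gives $E\psi\le\alpha+C\varepsilon$. Lemma~\ref{l:sign} and the concavity of $G_0$ yield
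\begin{equation}\label{low}
E_1\psi\le G_0(\alpha+C\varepsilon)\le G_0(\alpha)+C\varepsilon/\alpha .
\end{equation}

It remains to bound $E_1\psi$ from below. The variable $\sum_iM_i^2/v$ has mean $1$ and variance at most $\varepsilon^2$. Also $1-H_K\le\varepsilon^2+|1-\sum_iM_i^2/v|$. Thus $E_1(1-H_K)\le2\varepsilon$.

With $N$ an independent standard normal variable, $E_1\psi=\Pr_1(Y>z\sqrt w)$, where $Y=S_K+\sqrt{w-H_K}\,N$. Given $M_1,\dots,M_K$, the variable $Y$ is a sum of independent terms. It has mean $\lambda H_K$ and variance in $[w-b^2,w]$.

In case (i), $\lambda$ is large. On $\{H_K\ge1/2\}$, Chebyshev's inequality bounds the conditional probability of $Y\le z\sqrt w$ by $C\lambda^{-2}\le C\varepsilon$. Since $\Pr_1(H_K<1/2)\le4\varepsilon$, we get $E_1\psi\ge1-C\varepsilon$.

In case (ii), the conditional variance lies in $[1,1+\varepsilon]$. The Berry--Esseen error is $O(\varepsilon)$, since the normal term can be split into arbitrarily small independent parts. By \eqref{lip}, the conditional power is at least $\Phi(\lambda-z)-C(1-H_K)-C\varepsilon$.

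In both cases $E_1\psi\ge\Phi(\lambda-z)-C\varepsilon$, and \eqref{low} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary 2}]
The functions $m_{is}$ and $\Delta_i$ do not depend on $i$ or on the cluster sizes, so we drop the indices.

(b) By \eqref{lr}, $m=\beta\omega/2+O(\beta^2)$ and $d\bar Q/dQ^-=1+O(\beta)$, uniformly on the sample space. Hence $b=O(|\beta|)$ and, uniformly in $t\ge0$,
\[
\Delta(|\beta|t/2)=\tfrac12|\beta|\big[\max\{E(\omega-t)_+,E(-\omega-t)_+\}+O(\beta)\big].
\]
The left side and the maximum both vanish for $t$ beyond a fixed constant. Integration gives $EM^2=\beta^2\{J+O(\beta)\}$.

(a) We have $J\ge E\omega^2/4=\Pr(\delta=1)/4>0$. So $b^2/EM^2$ is bounded for $\beta$ near zero. For other $\beta$, use $b\le1$ and
\[
EM=2\Delta(0)=\int|m|\,d\bar Q\ge|Q^+(\delta=1)-Q^-(\delta=1)|.
\]
The last quantity stays away from zero because $Q^+(\delta=1)$ is strictly increasing in $\beta$. Thus $b/\sqrt v\le CK^{-1/2}$ for all $\beta\ne0$.

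The average of the two survival functions is continuous and has a limit in $(0,1)$. It is therefore of the form \eqref{ptc}, and with the given censoring law it produces $\bar Q$. Every test in (a) thus has guaranteed power at most $\bar G(\alpha)$. Apply Theorem~\ref{t:5}.

(c) For a standard exponential variable $X$, the residual $\omega$ has the law of $I(X\le\mu)-\min(X,\mu)$. Direct integration gives
\[
E(\omega-t)_+=\begin{cases}q\mu-(1-q)t,&0\le t\le1-\mu,\\ e^{t-1}-t,&(1-\mu)_+\le t\le1,\\0,&t\ge1,\end{cases}
\qquad
E(-\omega-t)_+=\begin{cases}e^{-1-t},&0\le t\le\mu-1,\\ q(\mu-t)_+,&t\ge(\mu-1)_+.\end{cases}
\]

Suppose that $\mu\ge1$. On $[0,1]$, the first function is convex and lies below its chord $(1-t)/e$. The second is convex and lies above its tangent at zero, which is the same line. So $J$ is the integral of the second function, namely $e^{-1}-q+q/2=1/e-q/2$.

Suppose that $q\ge1/2$. The first function is nonnegative and lies above its tangent $q\mu-(1-q)t$, so it dominates $q(\mu-t)_+$. Therefore
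\[
J=\tfrac12E\omega_+^2=\tfrac12\int_0^\mu(1-x)^2e^{-x}\,dx=\tfrac12\{1-q(1+\mu^2)\}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{} Bertschinger, N. and Rauh, J. (2014). The Blackwell relation defines no lattice. \emph{IEEE International Symposium on Information Theory}, 2479--2483.
\bibitem{} Birg\'e, L. (1984). Sur un th\'eor\`eme de minimax et son application aux tests. \emph{Probability and Mathematical Statistics} 3, 259--282.
\bibitem{} Brand\~ao, F. G. S. L., Harrow, A. W., Lee, J. R. and Peres, Y. (2020). Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. \emph{IEEE Transactions on Information Theory} 66, 5037--5054.
\bibitem{} Cai, J. and Prentice, R. L. (1995). Estimating equations for hazard ratio parameters based on correlated failure time data. \emph{Biometrika} 82, 151--164.
\bibitem{} Chen, M.-H., Ibrahim, J. G. and Sinha, D. (2002). Bayesian inference for multivariate survival data with a cure fraction. \emph{Journal of Multivariate Analysis} 80, 101--126.
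\bibitem{} Chen, Y., Chen, K. and Ying, Z. (2010). Analysis of multivariate failure time data using marginal proportional hazards model. \emph{Statistica Sinica} 20, 1025--1041.
\bibitem{} de Oliveira, H., Ishii, Y. and Lin, X. (2026). Robust aggregation of correlated information. arXiv:2106.00088.
\bibitem{} Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. \emph{Journal of the Royal Statistical Society, Series B} 84, 3--37.
\bibitem{} Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences} 39, 42--47.
\bibitem{} Fau\ss, M., Zoubir, A. M. and Poor, H. V. (2020). Minimax optimal sequential hypothesis tests for Markov processes. \emph{Annals of Statistics} 48, 2599--2621.
\bibitem{} Gray, R. J. and Li, Y. (2002). Optimal weight functions for marginal proportional hazards analysis of clustered failure time data. \emph{Lifetime Data Analysis} 8, 5--19.
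\bibitem{} Hoffman, E. B., Sen, P. K. and Weinberg, C. R. (2001). Within-cluster resampling. \emph{Biometrika} 88, 1121--1134.
\bibitem{} Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Annals of Statistics} 1, 251--263.
\bibitem{} Kertz, R. P. and R\"osler, U. (1992). Stochastic and convex orders and lattices of probability measures, with a martingale interpretation. \emph{Israel Journal of Mathematics} 77, 129--164.
\bibitem{} Lehmann, E. L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. \emph{Annals of Mathematical Statistics} 20, 28--45.
\bibitem{} Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.
\bibitem{} Meilijson, I. and N\'adas, A. (1979). Convex majorization with an application to the length of critical paths. \emph{Journal of Applied Probability} 16, 671--677.
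\bibitem{} M\"uller, H.-H. and Sch\"afer, H. (2004). A general statistical principle for changing a design any time during the course of a trial. \emph{Statistics in Medicine} 23, 2497--2508.
\bibitem{} Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. \emph{Biometrika} 87, 823--836.
\bibitem{} Shekhar, S. and Ramdas, A. (2024). Nonparametric two-sample testing by betting. \emph{IEEE Transactions on Information Theory} 70, 1178--1203.
\bibitem{} Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.
\bibitem{} Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. \emph{Annals of Statistics} 49, 1736--1754.
\bibitem{} Wei, L. J., Lin, D. Y. and Weissfeld, L. (1989). Regression analysis of multivariate incomplete failure time data by modeling marginal distributions. \emph{Journal of the American Statistical Association} 84, 1065--1073.
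\bibitem{} Xiao, F., Peng, Y., Bandyopadhyay, D. and Niu, Y. (2025). Semiparametric marginal promotion time cure model for clustered survival data. arXiv:2505.09247.
\bibitem{} Yakovlev, A. Y. and Tsodikov, A. D. (1996). \emph{Stochastic Models of Tumor Latency and Their Biostatistical Applications}. World Scientific, Singapore.
\end{thebibliography}

\end{document}
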